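# Locating Stops Along a Line with Bends—The Limit of Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to cover as much demand as possible with $k$ stops on a polygonal line, where each demand point has its own norm. On a straight line a linear program solves this problem. For a line with one bend we show that the natural relaxation has guarantee $\frac{k}{k+1}\cdot\frac{\pi+1}{\pi+2}$, and that the constant $\frac{\pi+1}{\pi+2}\approx 0.8055$ is best possible. To exceed it by a fixed amount, any linear formulation whose constraints do not depend on the demand weights needs, in the worst case, $\exp(N^{\Omega(1)})$ inequalities for $N$ demand points. This holds however slight the bend is. For the worst lines with any fixed number of edges we prove matching bounds in terms of a zero-sum game.

**Keywords:** stop location, maximal covering, integrality gap, extended formulations, rectangle stabbing

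## Introduction

A planner who adds stops to a bus or railway line trades the number of stops against the number of customers living near one of them. Schöbel (2005) treats this as a bicriteria problem and finds efficient points by maximizing the covered demand for each number of stops. The shape of the line matters.

- On a straight line the covering matrix has the consecutive ones property, and linear programming solves the problem. This is Lemma 5 of Schöbel (2005). It is stated for unit weights, but the weights enter only the objective function.
- A single bend can destroy the property, since a customer may reach both edges without reaching the corner. See figure 3 of that paper.

Railway data are close to having the consecutive ones property (Ruf and Schöbel, 2004). One may therefore hope that extra inequalities or variables repair the linear program on lines with few bends. We determine how far this is possible.

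For arbitrary covering matrices, the relaxation of the maximal covering problem can be rounded with ratio $1-1/\mathrm e$ (Ageev and Sviridenko, 2004). With one bend, the problem amounts to stabbing a maximum weight of axis-parallel rectangles by $k$ axis-parallel lines, and we know of no better published ratio. If every demand point reaches just one point of each of the two edges, we obtain maximum vertex coverage in bipartite graphs. That problem is NP-hard, and its relaxation has the exact ratio $8/9$ (Caskurlu et al., 2017). Stabbing *all* rectangles with few lines has been studied by Gaur, Ibaraki, and Krishnamurti (2002), Ben-David et al. (2012), and Elbassioni, Gajjala, and Ray (2026).

Lower bounds for extended formulations go back to Yannakakis (1991). For constraint satisfaction they were obtained by Chan et al. (2016) and Kothari, Meka, and Raghavendra (2017), and Ghosh and Tulsiani (2018) showed that the basic relaxation is optimal among those of polynomial size. These results plant a small instance among many unused variables. That does not work under a budget, because the stops in unused places would be moved elsewhere. Brown-Cohen and Raghavendra (2020) avoid unused variables, but need constraints supporting a pairwise uniform distribution, which ours do not. We therefore give a direct proof.

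Our notation follows Schöbel (2005). Let $\mathcal T$ be a polygonal line with edges $e_1,\dots,e_m$, and let $\mathcal D\subseteq\mathbb R^2$ be a finite set of demand points with weights $w_d\ge0$ and norms $\gamma_d$. For a covering radius $r>0$ put
$$\mathcal T(d)=\{s\in\mathcal T:\gamma_d(d,s)\le r\}.$$
A set $S$ of stops *covers* $d$ if it meets $\mathcal T(d)$. We write $f_{\rm cover}(S)$ for the total weight covered.

**(BSL-cover($k$))** Given $k\ge 1$, maximize $f_{\rm cover}(S)$ over all $S\subseteq\mathcal T$ with $|S|\le k$.

We define constants $\rho_m$ with
$$\rho_1=1,\qquad \rho_2=\frac{\pi+1}{\pi+2},\qquad \lim_{m\to\infty}\rho_m=1-\frac1{\mathrm e}.$$
For fixed $m$ and $\varepsilon>0$, linear programs of polynomial size achieve the ratio $\rho_m-\varepsilon$ on every line with $m$ edges. Our main result, Theorem 3, says that for $m\ge2$ the ratio $\rho_m+\varepsilon$ requires $\exp(|\mathcal D|^{\Omega(1)})$ inequalities in the worst case, if the constraints are independent of the weights. It applies to every line with one bend, and to certain lines with $m$ edges for each $m\geq 3$. The norms in these instances depend on the demand point, but are arbitrarily close to a common multiple of the Euclidean norm.

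Section 1 specifies the formulations, and Section 2 introduces the constants. Section 3 gives the rounding algorithm. In Section 4 we construct the instances, and in Section 5 we prove the lower bound.

## 1. Linear formulations

By convexity, each set $\mathcal T(d)\cap e_i$ is empty or an interval. Let the candidate set $\mathcal S$ consist of the endpoints of these intervals and of the edges. Every stop can be moved to a candidate without uncovering a demand point (Schöbel, 2005, Lemma 3). The natural relaxation is
$$\max\Big\{\sum_d w_dy_d:\ \ y_d\le\sum_{s\in\mathcal S\cap\mathcal T(d)}x_s\ \ (d\in\mathcal D),\quad \sum_{s\in\mathcal S}x_s\le k,\quad 0\le x,y\le1\Big\}.$$
We denote its value by $\mathrm{lp}(w)$, and the optimal value of (BSL-cover($k$)) by $\mathrm{opt}(w)$.

More generally, fix the line, the demand points, their norms, $r$ and $k$. As in Chan et al. (2016), a *formulation* consists of

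- a polyhedron $Q$, in a space of any dimension,
- a point of $Q$ for every set $S$ of at most $k$ stops, and
- for every weight vector $w\ge0$, an affine function that takes the value $f_{\rm cover}(S)$ at the point of each $S$.

Its *size* is the number of inequalities describing $Q$, equations not being counted. Let $\mathrm{val}(w)$ be the supremum over $Q$ of the function belonging to $w$. The formulation has *guarantee* $\rho$ if
$$\mathrm{opt}(w)\ge\rho\cdot\mathrm{val}(w)\quad\text{for all }w\ge0.$$
This includes the natural relaxation and everything obtained from it by valid inequalities or lift-and-project methods. The polyhedron may be tailored to the geometry and to $k$, and it need not be efficiently computable.

## 2. Dividing the stops among the edges

Let $\Delta=\{t\in\mathbb R^m_{\ge0}:\sum_i t_i=1\}$ and $z^+=\max\{z,0\}$. For $p,t,a\in\Delta$ with $p>0$ define
$$K_p(t,a)=\prod_{i=1}^m\Big(1-\frac{t_ia_i}{p_i}\Big)^+ .$$
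Here $p_i$ stands for the share of the budget that the relaxation spends on $e_i$, and $t_i$ for the share actually spent. A demand point receiving fractional cover $a_i$ from each edge $e_i$ will remain uncovered with probability $K_p(t,a)$.

Since $K_p$ is continuous, the minimax theorem allows us to put
$$v(p)=\min_\mu\max_a\int K_p(t,a)\,d\mu(t)=\max_\nu\min_t\int K_p(t,a)\,d\nu(a),\tag{1}$$
where $\mu$ and $\nu$ range over the probability distributions on $\Delta$. We define
$$\rho_m=1-\sup_{p>0}v(p).$$
Clearly $\rho_1=1$. For one bend the game can be solved explicitly.

**Lemma 1.** $\rho_2=(\pi+1)/(\pi+2)$.

*Proof.* Identify $p,t,a$ with their first coordinates, and let $\bar p=1-p$. Put
$$A(t)=p-ta,\qquad B(t)=a-p+t(1-a),\qquad R(t)=(t-p)^2+p\bar p .$$
Then $K_p(t,a)=A^+B^+/(p\bar p)$, and differentiation gives
$$\Big(\frac{A^2}{R}\Big)'=-\frac{2pAB}{R^2}.$$
If $a\ge p$, then $B\ge0$ on $[0,1]$, and $A$ changes sign at $t=p/a\le1$. Since $A(0)=R(0)=p$, we get
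$$\int_0^1\frac{K_p(t,a)}{R(t)^2}\,dt=\frac1{p\bar p}\cdot\frac1{2p}\cdot\frac{A(0)^2}{R(0)}=\frac1{2p\bar p}.$$
The substitution $(p,t,a)\mapsto(1-p,1-t,1-a)$ preserves $K$ and $R$, so the same holds for $a\le p$. Moreover,
$$\int_0^1\frac{dt}{R^2}=\left[\frac{t-p}{2p\bar p\,R}+\frac{1}{2(p\bar p)^{3/2}}\arctan\frac{t-p}{\sqrt{p\bar p}}\right]_0^1=\frac1{p\bar p}+\frac{\pi}{4(p\bar p)^{3/2}}.$$
Let $\mu$ have density proportional to $R^{-2}$. Then $\int K_p(t,a)\,d\mu(t)$ is independent of $a$. As $K_p(t,a)=K_p(a,t)$, the same distribution can serve as $\nu$ in (1). Hence
$$v(p)=\Big(2+\frac{\pi}{2\sqrt{p\bar p}}\Big)^{-1}.$$
The maximum is $1/(\pi+2)$, attained at $p=1/2$. □

**Lemma 2.** $\rho_m\ge1-1/\mathrm e$ for all $m$, and $\rho_m\to1-1/\mathrm e$.

*Proof.* We have $K_p(p,a)=\prod_i(1-a_i)\le1/\mathrm e$. Conversely, let $p$ be uniform, and let $a$ equal $1/j$ on a uniformly random set of $j$ edges. Since $j$ independent random edges are distinct with probability at least $1-j^2/m$, every $t$ satisfies
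$$\mathbb E_a K_p(t,a)\ge\Big(\frac1m\sum_i\Big(1-\frac{mt_i}{j}\Big)^+\Big)^j-\frac{j^2}m\ge\Big(1-\frac1j\Big)^j-\frac{j^2}m .$$
Take $j=\lfloor m^{1/3}\rfloor$. □

## 3. Rounding along a polygonal line

We rescale the fractional solution on each edge and then apply systematic sampling (Madow, 1949).

**Algorithm: Rounding with redistribution**

**Input:** The covering matrix with its candidates ordered along $\mathcal T$, the weights, and $k$.

**Output:** A set of at most $k$ stops.

**Step 1.** Find an optimal solution $(x,y)$ of the natural relaxation. Assign each candidate to one edge containing it. Let $X_i$ be the total $x$-value on $e_i$, and let $X(s)$ be the total $x$-value preceding $s$ on its edge.

**Step 2.** For $\alpha\in\mathbb R^m_{\ge0}$ with $\sum_i\alpha_iX_i\le k$ and for $\tau\in[0,1)^m$, let $S(\alpha,\tau)$ contain a candidate $s$ of $e_i$ if and only if the interval $[\alpha_iX(s),\,\alpha_i(X(s)+x_s))$ meets $\tau_i+\mathbb Z$. Among these sets choose one of largest covered weight.

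**Step 3.** While more than $k$ stops remain, delete one whose removal uncovers the least weight.

**Theorem 1.** On every line with $m$ edges, the algorithm covers weight at least
$$\frac{k}{k+m-1}\,\rho_m\cdot\mathrm{lp}(w).$$
For fixed $m$ it runs in polynomial time.

*Proof.* Let $0<\eta<1$, and choose a positive $p\in\Delta$ with $(1-\eta)X_i\le p_ik$ for all $i$. Draw $t$ from an optimal $\mu$ in (1), and put $\alpha_i=(1-\eta)t_i/p_i$. Then $\sum_i\alpha_iX_i\le k$. Draw $\tau$ uniformly and independently.

Consider a demand point $d$ with $y_d>0$. There is an $a\in\Delta$ such that the candidates of $e_i$ covering $d$ have total $x$-value at least $y_da_i$. These candidates are consecutive. Given $t$, the probability of missing $d$ is therefore at most
$$\prod_i\Big(1-\lambda\frac{t_ia_i}{p_i}\Big)^+,\qquad\text{where }\lambda=(1-\eta)y_d\in[0,1].$$
A product of nonnegative, nonincreasing convex functions of $\lambda$ is convex. So this expression is at most $1-\lambda+\lambda K_p(t,a)$. Averaging over $t$, we cover $d$ with probability at least $(1-\eta)\rho_my_d$. Letting $\eta\to0$ shows that the set chosen in step 2 covers at least $\rho_m\mathrm{lp}(w)$.

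This set has at most $\sum_i\lceil\alpha_iX_i\rceil\le k+m-1$ stops. Among $j$ stops, one can be removed at the loss of at most a fraction $1/j$ of the covered weight. This proves the bound.

For the running time we may assume $k\le|\mathcal S|$. The set $S(\alpha,\tau)$ is determined by the signs of $O(k|\mathcal S|)$ affine functions of $(\alpha,\tau)$. Step 2 thus amounts to enumerating the faces of a hyperplane arrangement in $\mathbb R^{2m}$. □

**Corollary 1.** For fixed $m$ and $\varepsilon>0$, (BSL-cover($k$)) has a formulation of polynomial size with guarantee $\rho_m-\varepsilon$, and a polynomial algorithm with this ratio.

*Proof.* For $k\ge m/\varepsilon$ use Theorem 1. Otherwise enumerate all sets of at most $k$ candidates. A simplex with one vertex for each of them is an exact formulation. □

## 4. Instances with a large gap

Call $\mathcal T$ *tangential* if some circle is tangent to each edge at an interior point, and no two of the points of tangency are equal or antipodal. Every line with two non-collinear edges is tangential. So are $m$ consecutive sides of a regular polygon with more than $2m$ sides.

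From now on, $\mathcal T$ is a tangential line with $m\ge2$ edges, and $0<\varepsilon<1/4$. A norm is *$\varepsilon$-round* if it is within a factor $1+\varepsilon$ of the multiple of the Euclidean norm in which the circle has radius $r$.

**Lemma 3.** There are disjoint segments $e_i'\subseteq e_i$ of positive length and an open disc with the following property. For every $d$ in the disc and all nonempty closed intervals $I_i\subseteq e_i'$, some $\varepsilon$-round norm $\gamma_d$ gives $\mathcal T(d)=I_1\cup\dots\cup I_m$.

*Proof.* Assume that the circle is the unit circle, touching $e_i$ at $c_i$. Then $e_i$ lies on the line $\langle c_i,\cdot\rangle=1$. Let $e_i'$ consist of the points of $e_i$ within distance $\eta$ of $c_i$. For small $\eta$ we have $|\langle c_j,\cdot\rangle|\le1-3\eta$ on $e_i'$ whenever $j\ne i$.

For $|d|<\eta$, let $B$ be the convex hull of the disc of radius $1-2\eta$ about $d$, the intervals $I_i$, and their reflections $2d-I_i$. On all these sets $\langle c_j,\cdot\rangle\le1$, with equality only on $I_j$. Hence $B\cap e_j=I_j$. The body $B$ is symmetric about $d$ and lies between the discs of radii $1\pm2\eta$ about $d$. Take it as the ball of radius $r$ of $\gamma_d$, with $\eta$ sufficiently small. □

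We next discretize the game. Start from a nearly optimal $p$ and an optimal $\nu$ in (1). By continuity and compactness, there are a positive rational $p\in\Delta$ and a finite list $\mathcal A$ of positive rational vectors in $\Delta$, possibly with repetitions, such that
$$\mathbb E_{a\in\mathcal A}K_p(t,a)\ge1-\rho_m-2\varepsilon\quad\text{for all }t\in\Delta.\tag{2}$$
Let $q\ge2$ be a common denominator of the entries in $\mathcal A$. Choose an integer $\ell\ge m^2/\varepsilon$ such that all $\ell_i=p_i\ell$ are integers. These numbers depend only on $m$ and $\varepsilon$. The instance with parameter $n$ is as follows.

- Each $e_i'$ contains a set $V_i$ of $n$ disjoint subsegments, called *sections*. Put $V=\bigcup_iV_i$.
- Each section in $V_i$ contains $(\ell_i+1)q$ *positions*, numbered consecutively from $0$.
- Choose an entry $a$ of $\mathcal A$, sections $u_i\in V_i$, and integers $0\le j_i<\ell_iq$. For every such choice there is one demand point, whose interval $I_i$ runs from position $j_i$ to position $j_i+qa_i-1$ of $u_i$.
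- The budget is $k=n(\ell+m)$.

Lemma 3 realizes these demand points at distinct locations. We have $|\mathcal D|=\Theta(n^m)$. Any stop can be moved to a position without loss.

For $\theta\in\mathbb Z_q^V$, let $S(\theta)$ consist of the positions congruent to $\theta_u$ modulo $q$ in each section $u$. It has exactly $k$ stops.

A *tie* is a pair $(u,\sigma)$ with $u\in V_1\times\dots\times V_m$ and $\sigma\in\mathbb Z_q^m$. It is *satisfied* by $\theta$ if $\theta_{u_i}-\sigma_i$ is the same for all $i$.

A nonempty list $H$ of ties defines weights $w^H$. Put $o_i(a)=q(a_1+\dots+a_{i-1})$. Draw $(u,\sigma)\in H$, $a\in\mathcal A$ and $c\in\mathbb Z_q$ uniformly and independently. Then draw the $j_i$ independently and uniformly subject to
$$j_i\equiv c+\sigma_i+o_i(a)\pmod q .$$
Let $w^H_d$ be the probability of obtaining the demand point $d$. The total weight is $1$.

We call $H$ *mixing* if all functions $h_i:V_i\times\mathbb Z_q\to[0,1]$ satisfy
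$$\mathbb E_{(u,\sigma)\in H}\,\mathbb E_{c}\prod_ih_i(u_i,c+\sigma_i)\ \ge\ \prod_i\mathbb E\,h_i-2\varepsilon .\tag{3}$$

**Lemma 4.**

1. If $\theta$ satisfies a tie, then $S(\theta)$ covers every demand point drawn from that tie.
2. If $H$ is mixing, then $\mathrm{opt}(w^H)\le\rho_m+5\varepsilon$.

*Proof.* Let $c'$ be the common value of $\theta_{u_i}-\sigma_i$. The interval $I_i$ contains a stop exactly if the residue of $c'-c$ lies in $\{o_i(a),\dots,o_i(a)+qa_i-1\}$. These sets partition $\{0,\dots,q-1\}$, which proves the first claim.

Now take at most $k$ stops at positions. Choose $t\in\Delta$ such that $e_i$ carries at most $t_ik$ of them. Fix $a$, and let $h_i(u,c)$ be the fraction of stop-free intervals among those of $qa_i$ positions in section $u$ that start at some $j_i\equiv c+o_i(a)$ with $0\le j_i<\ell_iq$. Altogether there are $n\ell_iq$ such intervals on $e_i$, and each stop lies in at most $qa_i$ of them. Thus
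$$\mathbb E\,h_i\ge\Big(1-\Big(1+\frac m\ell\Big)\frac{t_ia_i}{p_i}\Big)^+\ge\Big(1-\frac{t_ia_i}{p_i}\Big)^+-\frac m\ell .$$
It follows that $\prod_i\mathbb E\,h_i\ge K_p(t,a)-\varepsilon$. Given $a$, the probability of drawing an uncovered demand point is the left side of (3). By (2) and (3), the uncovered weight is at least $1-\rho_m-5\varepsilon$. □

This already shows that the constant in Theorem 1 cannot be improved.

**Theorem 2.** On every tangential line with $m\ge2$ edges, there are instances with unit weights, $\varepsilon$-round norms and arbitrarily large $k$ such that $\mathrm{opt}\le(\rho_m+5\varepsilon)\,\mathrm{lp}$.

*Proof.* The list of all ties is mixing, and it gives all demand points the same weight. Put the amount $1/q$ on every position. The total is $k$, and each demand point receives $\sum_ia_i=1$. Move these amounts to candidates without loss, and truncate at $1$. This gives a feasible solution of the relaxation with $y=1$. Now apply Lemma 4. □

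## 5. A lower bound for all formulations

We keep the demand points of Section 4 and vary the weights. We first find a mixing list whose ties appear almost satisfiable on every small set of sections. We then show that a small formulation is deceived by some relabelling of this list. Throughout, $n$ is sufficiently large in terms of $m$ and $\varepsilon$.

The *incidence graph* $G$ of a list has the sections and the ties as nodes, each tie being adjacent to its $m$ sections. Put
$$C=\lceil mq/\varepsilon^2\rceil,\qquad\Gamma=\lceil4mC/\varepsilon\rceil,\qquad L=\Big\lfloor\frac{\ln n}{4\ln\Gamma}\Big\rfloor .$$

**Lemma 5.** There is a mixing list $H$ whose incidence graph has maximum degree at most $\Gamma$ and no cycle of length at most $2L$.

*Proof.* Draw $Cn$ independent uniform ties. Fix functions $h_i$ with values in $\{0,1\}$. By Hoeffding's inequality, (3) holds with $\varepsilon$ in place of $2\varepsilon$, except with probability at most $\exp(-2\varepsilon^2Cn)\le\exp(-2mqn)$. There are $2^{mqn}$ choices of the functions, so with probability $1-o(1)$ it holds for all of them. Both sides are affine in each $h_i$, so it then holds for all functions with values in $[0,1]$.

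Delete every tie that shares a section with at least $\Gamma$ other ties. By Markov's inequality, this happens to a given tie with probability at most $mC/\Gamma\le\varepsilon/4$. Also delete one tie from each cycle of length $2j\le2L$. The expected number of cycles of length $2j$ is at most
$$(mn)^j(Cn)^jn^{-2j}\le\Gamma^L\le n^{1/4}.$$
The expected number of deletions is therefore at most $\varepsilon Cn/2$. With probability at least $1/2$ there are at most $\varepsilon Cn$ deletions. They lower the left side of (3) by at most $\varepsilon$. □

Fix this list $H$. At most $2\Gamma^L\le\sqrt n$ nodes lie within distance $L$ of any node of $G$.

The next lemma adapts the idea of Charikar, Makarychev, and Makarychev (2009) to round locally defined vectors whose correlations decay with distance. The walk identity in its proof is classical; see Stark and Terras (1996).

**Lemma 6.** There is a constant $0<\delta_0\le1/20$ for which one can assign a probability distribution on $\mathbb Z_q^U$ to every $U\subseteq V$ with $|U|\le n^{\delta_0}$, such that the following hold.

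1. The distribution for a subset of $U$ is the marginal of the distribution for $U$.
2. If $u\in U$ has distance greater than $L$ from the rest of $U$, then $\theta_u$ is uniform and independent of the other coordinates.
3. Each tie of $H$ is satisfied with probability at least $1-\varepsilon$.

*Proof.* Let $\zeta=\exp(2\pi\sqrt{-1}/q)$. A step in $G$ from $u_i$ to a tie $(u,\sigma)$ gets the label $\zeta^{\sigma_i}$, and the reverse step gets the conjugate label. The label of a walk is the product of the labels of its steps.

For a constant $\beta\in(0,1)$ chosen below, define a Hermitian matrix $M$ on $V$. Its diagonal entries are $2-\beta$. If $u$ and $u'$ have distance $j$ with $1\le j\le L$, then $M_{uu'}$ is $\beta^j$ times the label of the unique shortest path from $u$ to $u'$. All other entries vanish. Put
$$\delta_0=\min\Big\{\frac1{20},\frac{\ln(1/\beta)}{20\ln\Gamma}\Big\}.$$

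We claim that the principal submatrix $M_U$ is positive definite if $|U|\le n^{\delta_0}$. Let $G'$ be formed by $U$ and the shortest paths of length at most $L$ between its members. It has $N\le L|U|^2$ nodes. Let $W_j$ be the matrix whose entries sum the labels of the non-backtracking walks of length $j$ between two nodes of $G'$. It is Hermitian, and $W_0=I$.

By Lemma 5, distinct non-backtracking walks of length at most $L$ from one node have distinct ends. Hence at most $N^{\lceil j/L\rceil}$ non-backtracking walks of length $j$ start at any node of $G'$. Since $\beta^L=O(n^{-5\delta_0})$, the operator norms satisfy
$$\sum_{j>L}\beta^j\|W_j\|\le LN\sum_{i\ge1}(N\beta^L)^i\le2LN^2\beta^L\le1-\beta .\tag{4}$$
In particular, $\Phi(\lambda)=\sum_j\lambda^jW_j$ converges and is continuous for $0\le\lambda\le\beta$.

Let $D$ be the diagonal matrix of degrees in $G'$. Appending one step to a walk gives $W_1^2=W_2+D$ and $W_jW_1=W_{j+1}+W_{j-1}(D-I)$ for $j\ge2$. Consequently,
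$$\Phi(\lambda)\big(I-\lambda W_1+\lambda^2(D-I)\big)=(1-\lambda^2)I .$$
So $\Phi(\lambda)$ is Hermitian and nonsingular on $[0,\beta]$. As $\Phi(0)=I$, the matrix $\Phi(\beta)$ is positive definite. Now $M_U$ is a principal submatrix of
$$\Phi(\beta)+(1-\beta)I-\sum_{j>L}\beta^jW_j,$$
and the claim follows from (4).

Take a centered, circularly symmetric complex Gaussian vector $(Z_u)_{u\in U}$ with $\mathbb E\,Z_u\overline{Z_{u'}}=M_{uu'}$, and put $\theta_u=\lfloor q\arg(Z_u)/2\pi\rfloor$. Properties 1 and 2 are immediate.

For a tie $(u,\sigma)$, the variables $\zeta^{-\sigma_i}Z_{u_i}$ have variances $2-\beta$ and pairwise covariances $\beta^2$. The tie is satisfied if they all lie in the same one of the $q$ sectors. The probability of this event depends only on $m,q,\beta$ and tends to $1$ as $\beta\to1$. A suitable $\beta$ therefore gives property 3. □

A *relabelling* is a pair $\omega=(\varphi,z)$, where $\varphi$ is a permutation of $V$ preserving each $V_i$, and $z\in\mathbb Z_q^V$. We write $\omega_U=(\varphi(u),z_u)_{u\in U}$. The list $H^\omega$ arises from $H$ by replacing, in every tie, $u_i$ by $u_i'=\varphi^{-1}(u_i)$ and $\sigma_i$ by $\sigma_i+z_{u_i'}$. It is mixing, since this only permutes the arguments of the $h_i$ in (3).

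For $|U|\le n^{\delta_0}$, draw $\theta'$ from the distribution of Lemma 6 on $\varphi(U)$, and put $\theta_u=\theta'_{\varphi(u)}+z_u$ for $u\in U$. We denote the resulting expectation by $\mathbb E^\omega$. On $U$ it depends only on $\omega_U$. Under it, each tie of $H^\omega$ is satisfied with probability at least $1-\varepsilon$.

To deal with functions of all coordinates we use the Fourier expansion
$$g=\sum_\xi\hat g(\xi)\chi_\xi,\qquad\chi_\xi(\theta)=\zeta^{\xi\cdot\theta},\qquad \xi\in\mathbb Z_q^V .$$
Let $|\xi|$ be the number of nonzero entries of $\xi$. With $b=\lfloor n^{\delta_0}/6\rfloor$, define
$$\Lambda_\omega(g)=\sum_{|\xi|\le4b}\hat g(\xi)\,\mathbb E^\omega\chi_\xi .$$
This functional is linear, and it is real for real $g$. It equals $\mathbb E^\omega g$ if $g$ depends on at most $4b$ coordinates.

We use the following form of hypercontractivity (O'Donnell, 2014, Chapter 10). If a real function $f$ on a power of $\mathbb Z_q$ has $\hat f(\xi)=0$ for $|\xi|>j$, then $\|f\|_b\le(bq)^{j/2}\|f\|_2$ for all $b\ge2$. The norms refer to the uniform distribution.

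**Lemma 7.** Every function $g$ from a power of $\mathbb Z_q$ to $[0,1]$ satisfies
$$\Big(\sum_{|\xi|=j}|\hat g(\xi)|^2\Big)^{1/2}\le3(bq)^{j/2}\big(\mathbb E\,g+\mathrm e^{-b}\big).$$

*Proof.* Let $f=\sum_{|\xi|=j}\hat g(\xi)\chi_\xi$. Hölder's inequality and hypercontractivity give
$$\|f\|_2^2=\mathbb E[gf]\le(\mathbb E\,g)^{1-1/b}(bq)^{j/2}\|f\|_2 .$$
Finally, $x^{1-1/b}\le\mathrm e\max\{x,\mathrm e^{-b}\}$ for $x\ge0$. □

The main step shows that $\Lambda_\omega$ is very rarely noticeably negative on a given nonnegative function. Its first move, fixing coordinates until the remaining ones are spread out, is due to Göös et al. (2016). It is also used by Kothari, Meka, and Raghavendra (2017) and Brown-Cohen and Raghavendra (2020).

**Lemma 8.** For every $g:\mathbb Z_q^V\to[0,1]$, a uniformly random relabelling satisfies
$$\Pr\big[\Lambda_\omega(g)<-2\mathrm e^{-b}\big]<\mathrm e^{-b}.$$

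*Proof.* Let $\mathcal B$ be the event in question, and suppose that $\Pr[\mathcal B]\ge\mathrm e^{-b}$.

*Fixing coordinates.* Choose a largest set $J\subseteq V$ for which some value $\omega_J^*$ satisfies
$$\Pr[\mathcal B\mid\omega_J=\omega_J^*]\ge2^{|J|}\mathrm e^{-b}.$$
The empty set qualifies, and $|J|\le2b$. From here on we condition on $\omega_J=\omega_J^*$. We still have $\Pr[\mathcal B]\ge\mathrm e^{-b}$. By maximality of $J$, fixing $\omega_U$ for $U\subseteq V\setminus J$ multiplies the probability of $\mathcal B$ by at most $2^{|U|}$. Hence
$$\Pr[\mathcal F\mid\mathcal B]\le2^{|U|}\Pr[\mathcal F]\quad\text{for every event $\mathcal F$ determined by }\omega_U.\tag{5}$$
For functions of $\theta_J$, the expectation $\mathbb E^\omega$ no longer depends on $\omega$. We denote it by $\mathbb E^*$.

*Linked sets.* Call two distinct sections *close* if their images under $\varphi$ have distance at most $L$. Call $U\subseteq V\setminus J$ *linked* if each of its members is close to a member of $U\cup J$. For $1\le j=|U|\le4b$ we claim
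$$\Pr[U\text{ is linked}]\le2^jn^{-j/8}.\tag{6}$$
In a linked set $U$, take a maximal subset without close pairs. Either this subset or its complement in $U$ has at least $j/2$ elements; call it $U'$. In both cases, each member of $U'$ is close to a member of $(U\cup J)\setminus U'$.

There are at most $2^j$ choices of $U'$. For a fixed choice, expose the images of $U\setminus U'$ first, and then those of $U'$ one by one. Each member of $U'$ meets its requirement with conditional probability at most $6b\sqrt n/(n-6b)\le n^{-1/4}$. This proves (6).

*One Fourier level.* Let $F$ be a complex function of $\theta_J$, and let $1\le j\le4b$. Let $c_\xi$ be complex numbers indexed by the $\xi\in\mathbb Z_q^{V\setminus J}$ with $|\xi|=j$, and put $\|c\|^2=\sum|c_\xi|^2$. We claim
$$\Big|\,\mathbb E_{\omega\in\mathcal B}\sum_\xi c_\xi\,\mathbb E^\omega[F\chi_\xi]\Big|\le6\,(bq)^{j/2}\,2^jn^{-j/16}\,\|c\|\ \mathbb E^*|F| .\tag{7}$$
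Indeed, $\mathbb E^\omega[F\chi_\xi]=\chi_\xi(z)\psi_\xi(\varphi)$ for a function $\psi_\xi$ with $|\psi_\xi|\le\mathbb E^*|F|$. By property 2 of Lemma 6, $\psi_\xi(\varphi)=0$ unless the support of $\xi$ is linked.

Let $Y(\varphi)$ be the sum of $|c_\xi|^2$ over the $\xi$ with linked support. By (5) and (6), both $\mathbb E\,Y$ and $\mathbb E[Y\mid\mathcal B]$ are at most $4^jn^{-j/8}\|c\|^2$.

For fixed $\varphi$, regard the indicator $1_{\mathcal B}$ as a function of the uniform vector $z_{V\setminus J}$. The Cauchy–Schwarz inequality and Lemma 7 give
$$\Big|\sum_\xi c_\xi\psi_\xi(\varphi)\,\mathbb E_z[1_{\mathcal B}\,\chi_\xi(z)]\Big|\le\mathbb E^*|F|\,\sqrt{Y(\varphi)}\cdot3(bq)^{j/2}\big(\Pr[\mathcal B\mid\varphi]+\mathrm e^{-b}\big).$$
Average over $\varphi$ and divide by $\Pr[\mathcal B]\ge\mathrm e^{-b}$. This bounds the left side of (7) by
$$3(bq)^{j/2}\,\mathbb E^*|F|\,\big(\mathbb E[\sqrt Y\mid\mathcal B]+\mathbb E\sqrt Y\big),$$
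and (7) follows from Jensen's inequality.

*Summing the levels.* Put $\kappa=2bq\,n^{-1/16}$. It tends to $0$, because $b\le n^{1/20}$. Define $\Lambda'_\omega$ like $\Lambda_\omega$, but sum over all $\xi$ with at most $4b$ nonzero entries *outside* $J$. These have $|\xi|\le6b$, so all terms are defined.

For $\alpha\in\mathbb Z_q^J$, let $g_\alpha$ be the restriction of $g$ to $\theta_J=\alpha$, and let $F_\alpha$ be the indicator of $\theta_J=\alpha$. Then
$$\Lambda'_\omega(g)=\sum_\alpha\ \sum_{\xi\in\mathbb Z_q^{V\setminus J},\ |\xi|\le4b}\hat g_\alpha(\xi)\,\mathbb E^\omega[F_\alpha\chi_\xi].$$
Fix $\alpha$. The term $\xi=0$ equals $\mathbb E^*F_\alpha\cdot\mathbb E\,g_\alpha$. By (7) and Lemma 7, the sum of the terms with $|\xi|=j\ge1$, averaged over $\mathcal B$, has absolute value at most
$$18\kappa^j\,\mathbb E^*F_\alpha\,\big(\mathbb E\,g_\alpha+\mathrm e^{-b}\big).$$
Since $\sum_{j\ge1}18\kappa^j\le1$ and $\sum_\alpha\mathbb E^*F_\alpha=1$, we obtain
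$$\mathbb E_{\omega\in\mathcal B}\,\Lambda'_\omega(g)\ge-\mathrm e^{-b}.$$

Every $\xi$ occurring in $\Lambda'_\omega-\Lambda_\omega$ has $j>2b$ nonzero entries outside $J$. Group these terms by $j$ and by the restriction $\xi_J$. Apply (7) to each group with $F=\chi_{\xi_J}$, noting that $\|c\|\le1$ by Parseval's identity. This yields
$$\big|\mathbb E_{\omega\in\mathcal B}\big(\Lambda'_\omega(g)-\Lambda_\omega(g)\big)\big|\le q^{2b}\sum_{j>2b}6\kappa^j\le(q\kappa)^{2b}\le\mathrm e^{-b}.$$
So the average of $\Lambda_\omega(g)$ over $\mathcal B$ is at least $-2\mathrm e^{-b}$. This contradicts the definition of $\mathcal B$. □

**Theorem 3.** Let $\mathcal T$ be a tangential line with $m\ge2$ edges, and let $\varepsilon_0>0$. There are $\delta>0$ and instances of (BSL-cover($k$)) on $\mathcal T$, with arbitrarily many demand points and with demand-dependent $\varepsilon_0$-round norms, for which every formulation with guarantee $\rho_m+\varepsilon_0$ has size at least $\exp(|\mathcal D|^\delta)$.

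*Proof.* Choose $0<\varepsilon<\min\{\varepsilon_0,1/4\}$ with $(\rho_m+5\varepsilon)/(1-2\varepsilon)<\rho_m+\varepsilon_0$. Take the instance of Section 4 for large $n$, and consider a formulation of size at most $\varepsilon\mathrm e^b/2$.

The slack of each inequality at the point of $S(\theta)$ is a nonnegative function of $\theta$. Discard those that vanish identically, and scale the others to have maximum $1$. Call them $g_1,\dots,g_R$. As $R\mathrm e^{-b}<1$, Lemma 8 provides a relabelling $\omega$ with
$$\Lambda_\omega(g_j)\ge-2\mathrm e^{-b}\quad\text{for all }j.$$

Let $w=w^{H^\omega}$ and $f(\theta)=f_{\rm cover}(S(\theta))$. Then $f$ is an average of nonnegative functions, one for each tie. Each depends on $m$ coordinates and, by Lemma 4, equals $1$ when its tie is satisfied. Hence $\Lambda_\omega(f)\ge1-\varepsilon$.

We show that $\mathrm{val}(w)\ge1-2\varepsilon$, and may assume $\mathrm{val}(w)\le1$. As in Yannakakis (1991), linear programming duality gives numbers $\lambda_j\ge0$ with
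$$\mathrm{val}(w)-f(\theta)=\lambda_0+\sum_{j=1}^R\lambda_jg_j(\theta)\quad\text{for all }\theta .$$
Evaluating at a maximizer of $g_j$ shows $\lambda_j\le1$. Applying $\Lambda_\omega$ now gives
$$\mathrm{val}(w)\ge1-\varepsilon-2R\mathrm e^{-b}\ge1-2\varepsilon .$$
On the other hand, $\mathrm{opt}(w)\le\rho_m+5\varepsilon$ by Lemma 4. So the formulation does not have guarantee $\rho_m+\varepsilon_0$.

Finally, $|\mathcal D|=\Theta(n^m)$ implies $\varepsilon\mathrm e^b/2\ge\exp(|\mathcal D|^\delta)$ for $\delta=\delta_0/(2m)$ and large $n$. □

**Corollary 2.** Fix any line with two non-collinear edges, and allow demand-dependent norms. The supremum of the guarantees achieved on all its instances by formulations of size polynomial in $|\mathcal D|$ is $(\pi+1)/(\pi+2)$.

*Proof.* Combine Lemma 1, Corollary 1 and Theorem 3. □

## 6. Conclusion

With demand-dependent norms, one bend lowers the guarantee of polynomial-size linear formulations from $1$ to $(\pi+1)/(\pi+2)$. For any fixed number of edges and large $k$, the relaxation of Schöbel (2005) already attains the best worst-case guarantee, up to an arbitrarily small error.

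Three questions remain open. We have no closed form for $\rho_m$ when $m\ge3$. Our lower bound concerns linear formulations, so a semidefinite or combinatorial algorithm might do better. Finally, the instances exploit small differences between the norms, and we have not determined the best guarantee when all demand points use the same norm.
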